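# Benign Bandits without Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hazan and Kale (2011) showed that bandit linear optimization admits an efficient algorithm with regret $\tilde O(\sqrt{Q})$, where $Q$ is the total quadratic variation of the cost vectors. Their proof and its later simplifications maintain a prediction of the cost vector, and need a separate argument to show that the prediction is accurate.

We prove their theorem without any prediction. The algorithm plays two opposite points of the Dikin ellipsoid in consecutive rounds and passes the difference of the two costs to ordinary follow-the-regularized-leader. A telescoping sum bounds the squared differences in terms of $Q$ on every run. In dimension $n$, over $T$ rounds and with a $\vartheta$-self-concordant barrier, the expected regret is $O(n\sqrt{\vartheta Q\log T}+n\vartheta\log T)$. No knowledge of $Q$ is needed.

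**Keywords:** bandit linear optimization, quadratic variation, self-concordant barriers

## 1. Introduction

A plant operator picks a blend of fuels each day and sees only the total bill. To improve the blend, he shifts it one way on Monday and the opposite way on Tuesday, and then moves toward whichever was cheaper. A large gap between the two bills has two possible causes: prices fluctuated, or the blend could be improved at average prices. In the second case his move makes that improvement. Since the bill is bounded, there is only so much improvement to be had, and in the long run the gaps mostly measure fluctuation. The operator benefits from this without ever estimating the prices.

The formal setting is bandit linear optimization. A learner repeatedly picks a point of a convex set and observes only its cost under an unknown linear function. Her *regret* is the excess of her total cost over that of the best fixed point. Abernethy et al. (2008) obtained $\tilde O(\sqrt T)$ regret efficiently, using follow-the-regularized-leader (FTRL) with a self-concordant barrier. Hazan and Kale (2011, Theorem 4) replaced $T$ by the total variation $Q_T$ of the cost vectors, proving

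$$\mathbf E[\mathrm{Regret}_T]=O\left(n\sqrt{\vartheta Q_T\log T}+n\log^2T+n\vartheta\log T\right).\tag{1}$$

They estimate the mean cost vector by reservoir sampling in dedicated exploration rounds, and tune the learning rate by restarts.

This proof has been shortened in stages. Rakhlin and Sridharan (2013) introduced *optimistic* FTRL, whose regret depends on the errors of a given sequence of predicted cost vectors. Bubeck et al. (2019, Section 3.1) observed that online regression can supply the predictions in place of reservoir sampling. Ito et al. (2020) combined optimism with continuous multiplicative weights to obtain bounds that are tight up to logarithmic factors.

The simplest complete route to (1) that we know is contained in Ito and Takemura (2023, Theorem 2), specialized to ordinary ellipsoidal sampling. It runs projected gradient descent on the squared prediction error alongside optimistic FTRL with an adaptive learning rate. It also removes the $n\log^2T$ term.

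In this paper we remove the prediction itself. There is then no second learner to design and analyze. The optimistic regret lemma, with its auxiliary sequence of minimizers, is also unnecessary.

| | Hazan and Kale | Ito and Takemura | This paper |
|---|---|---|---|
| Predicted cost vector | reservoir sampling | projected gradient descent | none |
| Analysis of the predictor | sampling variance and drift of the mean | a second regret bound | none |
| Leader algorithm | ordinary FTRL | optimistic FTRL | ordinary FTRL |
| Learning rate | restarts | closed form | closed form |

What remains is a single estimate: each FTRL step is nearly a multiple of the direction just probed (Lemma 3). It gives the stability bound that the earlier proofs also need. Its inner product with the mean cost vector telescopes, and this gives the dependence on $Q_T$ (Lemma 5). That second use of the estimate is our contribution. We quote only textbook properties of barriers, all of which Hazan and Kale also use.

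The ingredients have precedents. Symmetric differences go back to Kiefer and Wolfowitz (1952). They are standard when the *same* function can be queried twice (Agarwal et al., 2010); see Yu et al. (2026) for prediction-based variation bounds in that model. Differences of costs from consecutive rounds are used by Y. Zhang et al. (2020). For multi-armed bandits they are used by Bubeck et al. (2019) and M. Zhang (2026), who cancel their squares by biasing play toward the last arm. Hazan and Kale (2011, Lemma 12) telescope the movement of the iterates against the running mean, in order to dispose of an error term. We use such a sum to bound the size of the estimators, as the descent lemma of smooth optimization does for gradients. Our learning rate is of the self-confident type (Auer et al., 2002), essentially in the form used by Ito and Takemura.

## 2. Preliminaries

We use the model and normalization of Hazan and Kale. The decision set $\mathcal K\subset\mathbb R^n$ is convex and compact, has nonempty interior, and lies in the Euclidean unit ball. Thus

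$$|f^\top x|\le\|f\|\qquad\text{for all }x\in\mathcal K,\ f\in\mathbb R^n.\tag{2}$$

An oblivious adversary fixes cost vectors $f_1,\dots,f_T$ with $\|f_t\|\le1$. In round $t$ the learner plays $y_t\in\mathcal K$ and observes $f_t^\top y_t$. Define

$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t^\top y_t-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t^\top x,\qquad \mu=\frac1T\sum_{t=1}^Tf_t,\qquad Q_T=\sum_{t=1}^T\|f_t-\mu\|^2 .$$

Note that $\|\mu\|\le1$. Logarithms are natural, and $T\ge3$. As in Hazan and Kale (2011, Section 5), the learner is given a bound on $\log T$ but nothing about $Q_T$.

### 2.1 Self-concordant Barriers

A convex $C^3$ function $\mathcal R$ on the interior of $\mathcal K$ is a *$\vartheta$-self-concordant barrier* if it tends to infinity at the boundary and, for all interior $x$ and all $w$,

$$|\nabla^3\mathcal R(x)[w,w,w]|\le2\|w\|_x^3,\qquad|\nabla\mathcal R(x)^\top w|\le\sqrt\vartheta\,\|w\|_x ,$$

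where $\|w\|_x^2=w^\top\nabla^2\mathcal R(x)w$. For compact $\mathcal K$, the Hessian is positive definite and $\vartheta\ge1$. The dual norm is $\|g\|_x^\star=(g^\top[\nabla^2\mathcal R(x)]^{-1}g)^{1/2}$, so the second condition reads $\|\nabla\mathcal R(x)\|_x^\star\le\sqrt\vartheta$.

Let $x_1$ minimize $\mathcal R$, and add a constant so that $\mathcal R(x_1)=0$. We use three standard facts (Nesterov and Nemirovskii, 1994, Chapter 2), in which $x$ is any interior point.

1. The *Dikin ellipsoid* $\{x+w:\|w\|_x\le1\}$ lies in $\mathcal K$.
2. If $s=\|w\|_x<1$, then $(1-s)^2\nabla^2\mathcal R(x)\preceq\nabla^2\mathcal R(x+w)\preceq(1-s)^{-2}\nabla^2\mathcal R(x)$.
3. If $u\in\mathcal K$ and $0<\delta<1$, then $\mathcal R((1-\delta)u+\delta x_1)\le\vartheta\log(1/\delta)$.

By Fact 1 we may apply (2) to both points $x\pm w/\|w\|_x$. Subtracting gives

$$|f^\top w|\le\|f\|\,\|w\|_x\qquad\text{for all }f,w.\tag{3}$$

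## 3. The Main Theorem and Algorithm

**Theorem 1** *Let $\mathcal R$ be a $\vartheta$-self-concordant barrier for $\mathcal K$, and let $A\ge\vartheta\log T$. For every sequence of cost vectors, Algorithm 1 satisfies*

$$\mathbf E[\mathrm{Regret}_T]\le7n\sqrt{AQ_T}+137nA .$$

*In particular, $A=\vartheta\log T$ gives expected regret $O(n\sqrt{\vartheta Q_T\log T}+n\vartheta\log T)$, which implies (1). The algorithm runs in polynomial time if $\mathcal R$ is efficiently computable.*

**Other norms.** The proof uses the Euclidean normalization only through (2). The theorem therefore holds with the same constants for any convex body, if the costs and $Q_T$ are measured in the norm $\|f\|=\max_{x\in\mathcal K}|f^\top x|$.

### 3.1 Overview of the Algorithm

The rounds are grouped into $N=\lfloor T/2\rfloor$ pairs. In each pair the algorithm picks a random principal axis of the Dikin ellipsoid, as in Abernethy et al. (2008), and plays its two endpoints in random order. It makes one observation per round. The weight $\beta_k$ is an inverse learning rate.

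---

**Algorithm 1** FTRL with opposite pairs

**Input:** barrier $\mathcal R$ and parameter $A$. Set $\beta_0=16$ and $x_1=\arg\min\mathcal R$.

**For** $k=1,\dots,N$:

1. Let $H_k=\nabla^2\mathcal R(x_k)$ have orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i$. Draw $h_k$ uniformly from the $2n$ vectors $\pm\lambda_i^{-1/2}v_i$.
2. Play $y_{2k-1}=x_k+h_k$, and then $y_{2k}=x_k-h_k$.
3. Set
$$r_k=\tfrac12\left(f_{2k-1}^\top y_{2k-1}-f_{2k}^\top y_{2k}\right),\qquad g_k=r_kH_kh_k,\qquad\beta_k=\sqrt{\beta_{k-1}^2+r_k^2/A}.$$
4. Let $x_{k+1}$ minimize $\Phi_k(x)=\sum_{j\le k}g_j^\top x+\beta_k\mathcal R(x)$.

If $T$ is odd, play $x_1$ in the last round.

---

Because $\mathcal R$ is a barrier, each $x_k$ is interior, and Fact 1 shows that the plays are feasible. A pair of rounds requires one eigendecomposition and one minimization of a linear function plus the barrier. These are the polynomial-time operations used by Hazan and Kale, and we likewise treat them as exact.

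The definitions give

$$|r_k|\le1,\qquad\|h_k\|_{x_k}=1,\qquad\|g_k\|^\star_{x_k}=|r_k|.\tag{4}$$

The weights are nondecreasing, and $(\beta_k-\beta_{k-1})(\beta_k+\beta_{k-1})=r_k^2/A$. Hence

$$\frac{r_k^2}{2A\beta_k}\le\beta_k-\beta_{k-1}\le\frac{r_k^2}{A\beta_k}.\tag{5}$$

## 4. Analysis

**Proof of Theorem 1** We derive the theorem from four lemmas, which are proved in Section 4.1. The first passes from the true costs to the vectors $g_k$. It is the only probabilistic step; the other three lemmas hold on every run.

**Lemma 2** *For every fixed $u\in\mathcal K$,*
$$\mathbf E\sum_{t=1}^{2N}f_t^\top(y_t-u)=2n\,\mathbf E\sum_{k=1}^Ng_k^\top(x_k-u).$$

The second says that, up to a second-order error, the algorithm moves toward the cheaper of the two points it has just played.

**Lemma 3** *For every $k$, $\ \|\beta_k(x_k-x_{k+1})-r_kh_k\|_{x_k}\le r_k^2/4$.*

Testing this estimate against $g_k$ gives the usual FTRL bound.

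**Lemma 4** *If $\mathcal R(u)\le A$, then $\sum_{k=1}^Ng_k^\top(x_k-u)\le\frac72A\beta_N$.*

Testing it against $\mu$ brings in the variation.

**Lemma 5** $\ \sum_{k=1}^Nr_k^2\le Q_T+4\beta_N$.

Since $A\ge1$, Lemma 5 gives

$$\beta_N^2=256+\frac1A\sum_{k=1}^Nr_k^2\le256+\frac{Q_T}A+4\beta_N .$$

Thus $(\beta_N-2)^2\le260+Q_T/A$, and so $\beta_N\le19+\sqrt{Q_T/A}$.

Let $u^*$ be a best fixed point, and put $u=(1-\frac1T)u^*+\frac1Tx_1$. This point is not random, and $\mathcal R(u)\le A$ by Fact 3. Replacing $u^*$ by $u$ changes the comparator's total cost by at most 2. An unpaired last round adds at most 2 more to the regret. By Lemmas 2 and 4,

$$\mathbf E[\mathrm{Regret}_T]\le7nA\,\mathbf E[\beta_N]+4\le7n\sqrt{AQ_T}+137nA.\qquad\blacksquare$$

### 4.1 Proof of Main Lemmas

**Proof [Lemma 2]** Condition on the first $k-1$ pairs, and write $\mathbf E_k$ for the conditional expectation. Then $\mathbf E_k[h_k]=0$ and $\mathbf E_k[h_kh_k^\top]=H_k^{-1}/n$. With $F_k=f_{2k-1}+f_{2k}$ we have

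$$r_k=\tfrac12(f_{2k-1}-f_{2k})^\top x_k+\tfrac12F_k^\top h_k .$$

Neither cost vector depends on $h_k$, so $\mathbf E_k[g_k]=F_k/(2n)$. Both plays have mean $x_k$. The expected regret of the pair against $u$ is therefore $F_k^\top(x_k-u)=2n\,\mathbf E_k[g_k^\top(x_k-u)]$. Take expectations and sum over $k$. $\blacksquare$

**Proof [Lemma 3]** Let $z=\nabla\mathcal R(x_k)-\nabla\mathcal R(x_{k+1})$. Subtracting the optimality conditions $\nabla\Phi_{k-1}(x_k)=0$ and $\nabla\Phi_k(x_{k+1})=0$, where $\Phi_0=\beta_0\mathcal R$, gives

$$\beta_kz=g_k+p,\qquad p=(\beta_k-\beta_{k-1})\nabla\mathcal R(x_k).$$

Since $\|\nabla\mathcal R(x_k)\|^\star_{x_k}\le\sqrt\vartheta\le A$ and $\beta_k\ge16$, (5) gives $\|p\|^\star_{x_k}\le r_k^2/16$. Then by (4),

$$\rho:=\|z\|^\star_{x_k}\le\frac{17|r_k|}{16\beta_k}<\frac17 .$$

The error bound for a Newton step (Lemma 6 in Section 4.2) yields $\|x_k-x_{k+1}-H_k^{-1}z\|_{x_k}\le2\rho^2$. As $\beta_kH_k^{-1}z=r_kh_k+H_k^{-1}p$, we conclude that

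$$\|\beta_k(x_k-x_{k+1})-r_kh_k\|_{x_k}\le2\beta_k\rho^2+\|p\|^\star_{x_k}\le\left(2\left(\tfrac{17}{16}\right)^2+1\right)\frac{r_k^2}{16}\le\frac{r_k^2}4.\qquad\blacksquare$$

**Proof [Lemma 4]** We use the be-the-leader argument of Kalai and Vempala (2005). Since $\mathcal R\ge0$ and $\beta_k\ge\beta_{k-1}$,

$$\Phi_k(x_{k+1})\ge\Phi_{k-1}(x_{k+1})+g_k^\top x_{k+1}\ge\Phi_{k-1}(x_k)+g_k^\top x_{k+1}.$$

Summing from $\Phi_0(x_1)=0$ gives $\sum_kg_k^\top x_{k+1}\le\Phi_N(x_{N+1})\le\Phi_N(u)$. Hence $\sum_kg_k^\top(x_{k+1}-u)\le A\beta_N$. Next, by (4), Lemma 3 and (5),

$$g_k^\top(x_k-x_{k+1})\le|r_k|\,\|x_k-x_{k+1}\|_{x_k}\le\frac{5r_k^2}{4\beta_k}\le\frac52A(\beta_k-\beta_{k-1}).$$

These terms sum to at most $\frac52A\beta_N$. Adding the two bounds proves the lemma. $\blacksquare$

**Proof [Lemma 5]** Write $r_k=\mu^\top h_k+\xi_k$, where

$$\xi_k=\tfrac12\left((f_{2k-1}-\mu)^\top y_{2k-1}-(f_{2k}-\mu)^\top y_{2k}\right).$$

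By (2), $2\xi_k^2\le\|f_{2k-1}-\mu\|^2+\|f_{2k}-\mu\|^2$, so $2\sum_k\xi_k^2\le Q_T$. Lemma 3 and (3), together with $r_k\xi_k\le r_k^2/4+\xi_k^2$, give

$$r_k^2=\mu^\top(r_kh_k)+r_k\xi_k\le\beta_k\,\mu^\top(x_k-x_{k+1})+\tfrac12r_k^2+\xi_k^2 .$$

Put $a_k=1-\mu^\top x_k\in[0,2]$. Rearranging,

$$r_k^2\le2\xi_k^2+2\beta_k(a_{k+1}-a_k)\le2\xi_k^2+2(\beta_ka_{k+1}-\beta_{k-1}a_k).$$

The last term telescopes, so $\sum_kr_k^2\le Q_T+2\beta_Na_{N+1}\le Q_T+4\beta_N$. $\blacksquare$

### 4.2 An Auxiliary Lemma

The following is the classical quadratic error bound for Newton's method (see, for example, Renegar, 2001, Section 2.2). We derive it from Fact 2.

**Lemma 6** *Let $x,x'$ be interior points, $H=\nabla^2\mathcal R(x)$ and $z=\nabla\mathcal R(x)-\nabla\mathcal R(x')$. If $\rho=\|z\|_x^\star\le1/7$, then $\|x-x'-H^{-1}z\|_x\le2\rho^2$.*

**Proof** Write $x-x'=\ell w$ with $\ell\ge0$ and $\|w\|_x=1$, so that $z=\int_0^\ell\nabla^2\mathcal R(x-sw)\,w\,ds$. By convexity and Fact 2,

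$$\rho\ge w^\top z\ge\int_0^{\min\{\ell,1/5\}}(1-s)^2\,ds .$$

The integral up to $1/5$ equals $61/375>1/7$. Therefore $\ell<1/5$ and $\rho\ge\ell(1-\ell)$. By Fact 2 again, the eigenvalues of $H^{-1/2}\nabla^2\mathcal R(x-sw)H^{-1/2}$ are within $(1-s)^{-2}-1$ of $1$. Hence

$$\|\ell w-H^{-1}z\|_x\le\int_0^\ell\left((1-s)^{-2}-1\right)ds=\frac{\ell^2}{1-\ell}\le\frac{\rho^2}{(1-\ell)^3}\le2\rho^2.\qquad\blacksquare$$

## 5. Conclusions and Open Problems

Ordinary FTRL attains the variation bound of Hazan and Kale once its samples are taken in opposite pairs. The mean cost vector appears only in the analysis. Prediction-based methods also cover settings beyond that theorem (Ito and Takemura, 2023), which suggests two questions.

1. Lemma 2 uses obliviousness: the second cost vector of a pair must not depend on the first play. Is there an equally short prediction-free proof against adaptive adversaries?
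2. On a discrete action set, one plays a random action with mean $y_t$. This adds noise to $r_k$ that Lemma 5 does not control. Can the two actions of a pair be coupled so that the argument still applies?
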